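# Optimal upper confidence bounds for the number of density clusters at a fixed probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a density on $[0,1]^d$, $d\ge2$. We count its clusters as the number of connected components of the level set of probability $p$ that are needed to carry all but a fixed part of this probability. We study upper confidence bounds for this number that are valid over a known Hölder ball of smoothness $s$. Suppose that $f$ has smoothness $r\ge s$ and has $k$ clusters of fixed thickness and contrast $\varepsilon$. We prove that the minimax sample size for certifying that there are at most $k$ clusters is $\varepsilon^{-\kappa+o(1)}$, where
$$\kappa=2+\max\Big\{\frac{d+2}{2s},\ \frac dr,\ \frac{d-(d-2)(r-s)}{s}\Big\}.$$
One procedure attains this exponent for all $r$ in a bounded range. When the first term is strictly the largest, we obtain the exact order, with no logarithmic factor. For $d\ge3$ and $r>s$, the exponent is smaller than the value $2+d/s$ required by confidence bands. For $d\geq 3$ and $s<2$, we also determine, up to a logarithmic factor, the best accuracy of a lower confidence bound for a nondegenerate split level of a fixed $C^2$ density.

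*Index Terms:* Density level sets; Number of clusters; Honest confidence bounds; Isoperimetry.

*AMS Classification:* 62H30, 62G15, 62C20.

## 1 Introduction

Following Hartigan (1975), a cluster of a density $f$ is a connected component of a set $\{f\ge t\}$. Cadre, Pelletier and Pudlo index these sets by their probability $p$. Building on Biau et al. (2007), they study an estimate of the number of clusters that is correct once the sample is large enough. How large depends on the unknown $f$, so a practitioner who finds $k$ clusters cannot tell whether there are more. We ask how many observations are needed to exclude this possibility at a prescribed confidence level.

Some restriction on $f$ is necessary: Donoho (1988) showed that quantities such as the number of modes have no useful distribution-free upper confidence bound. We require coverage over a Hölder ball of smoothness $s$, and call such a bound *honest*. It must rule out that an apparent cluster is divided by a very thin trench.

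The closest inferential methods that we know of start from a confidence band for the density or for a smoothed version of it (Fasy et al., 2014; Kim et al., 2016). Estimation rates for cluster trees also rest on uniform control of the density; see Chaudhuri et al. (2014) and Wang et al. (2019). An honest band for $f$ has width at least of order $n^{-s/(2s+d)}$, even when $f$ is very smooth (Low, 1997; see also Hoffmann and Nickl, 2011). It therefore cannot certify clusters of smaller contrast. We show that this limitation does not apply to upper bounds for the number of clusters when $d\geq 3$, and we find the limit that does apply.

**Number of clusters.** Theorems 2.1 and 2.2 identify the exponent $\kappa$ of the abstract. They concern a count that may ignore a fixed mass $\gamma>0$, and clusters of fixed thickness (Assumption 1). As an example, let $d\ge3$, require coverage over a Lipschitz ball, and let $f$ be of class $C^2$. The smallest certifiable contrast then has exact order
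$$n^{-2/(d+6)},\qquad\text{whereas a band needs at least}\quad n^{-1/(d+2)}.$$
In high dimension, the sample size exponent is nearly halved.

**Split levels.** The gain also appears at a fixed density. For $d\ge3$ and $s<2$, Theorem 3.1 gives the accuracy of an honest lower bound for the level at which two clusters of a $C^2$ density meet at a nondegenerate saddle. For $s=1$ it is $n^{-4/(3d+10)}$, up to a logarithmic factor.

**Methods.** Our confidence set uses estimates of quadratic functionals, as do the adaptive $L^2$ balls of Robins and van der Vaart (2006) and Bull and Nickl (2013). We turn these estimates into connectivity by a multiscale isoperimetric lemma. Its proof uses the inequality of Bobkov (1997) in the semigroup form of Bakry and Ledoux (1996), and alternates diffusion with thresholding in the spirit of Merriman et al. (1994).

The lower bounds use mixtures (Ingster and Suslina, 2003). The first hides a random hypersurface and controls the overlap of two copies, as Arias-Castro et al. (2008) do for paths. The second hides a trench among the fluctuations of a smoother density, one scale at a time. It starts from polynomial interpolation, a relative of the moment matching of Lepski et al. (1999). Chatterjee and Zeitouni (2018) use a recursion over scales in the opposite direction, to detect paths.

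Our results concern sample size, and we make no claim about computing time. Sections 2 and 3 state the results. Sections 4, 5 and 6 contain the proofs. The Appendix supplies a fact on random surfaces.

## 2 Upper confidence bounds for the number of clusters

### 2.1 Notations

We observe an i.i.d. sample $X_1,\dots,X_n$ with density $f$ on $\Omega=[0,1]^d$, $d\ge2$. We write $\mu_f$ for the law of $X_1$ and $\lambda$ for Lebesgue measure. For $\beta>0$, the norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of the partial derivatives of order at most $\lceil\beta\rceil-1$, and of the Hölder seminorms, with exponent $\beta+1-\lceil\beta\rceil$, of those of highest order. Given $s>0$ and $L>1$, the model is
$$\mathscr F=\{\text{densities } f \text{ on }\Omega:\ \|f\|_{C^s}\le L\}.$$

Fix $0<\gamma<p<1$ and put
$$t_f^{(p)}=\sup\{t:\mu_f(f\ge t)\ge p\},\qquad \mathscr L_f=\{f\ge t_f^{(p)}\}.$$
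The number of clusters $k(f)\in\{1,2,\dots,\infty\}$ is the least number of connected components of $\mathscr L_f$ whose union has $\mu_f$-mass at least $p-\gamma$. Given $\alpha\in(0,1)$, a possibly randomized statistic $\hat k_n$ is an *honest upper bound* if
$$\mathbb P_f\big(k(f)\le\hat k_n\big)\ge1-\alpha\quad\text{for all } f\in\mathscr F.$$

A dyadic number is one of $1,1/2,1/4,\dots$, and dyadic cubes are closed. For dyadic $\sigma$, a *$\sigma$-domain* is a union of dyadic cubes of side $\sigma$ in $\Omega$ that is connected through common faces. Fix $\bar r\ge\max(s,2)$, $r\in[s,\bar r]$, an integer $k\ge1$ and a dyadic $\sigma$.

**Assumption 1 [on $f$]** The density $f$ belongs to $\mathscr F$, satisfies $\|f\|_{C^r}\le L$, and there is a level $t$ such that

(i) $\mu_f(f\ge t)\le p-\sigma$;

(ii) $\{f\ge t+\varepsilon\}$ contains $k$ $\sigma$-domains whose union has $\mu_f$-mass at least $p-\gamma+\sigma$.

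We denote this class by $\mathscr R(\varepsilon)$ and call $\varepsilon$ the contrast. Its members satisfy $k(f)\le k$. The lower bounds are proved at, or near, densities $1+\varepsilon g$ of the following kind.

**Assumption 2 [on $g$]** The function $g$ is of class $C^\infty$ on $\Omega$ and has integral zero. For some $\tau$, we have $\lambda(g\ge\tau-1)<p-\sigma$, and $\{g\ge\tau+2\}$ contains $k$ $\sigma$-domains whose union has volume greater than $p-\gamma+\sigma$.

Such a $g$ exists when $\sigma$ is small. Take $k$ separated domains of total volume close to $p-\gamma/2$, multiply a smooth cutoff of their union by $4$, and subtract the mean. For small $\varepsilon$, the density $1+\varepsilon g$ belongs to $\mathscr R(\varepsilon)$, with $t=1+\varepsilon\tau$.

Finally, set $\kappa=\max(\kappa_1,\kappa_2)$, where
$$\kappa_1=2+\frac{d+2}{2s},\qquad \kappa_2=2+\max_{\beta\in\{s,r\}}\frac{d-(d-2)(r-\beta)}{\beta}. \tag{2.1}$$
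The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.2 The confidence set

For dyadic $w$, let $\Pi_w$ be the $L^2$ projection on the functions that are polynomials of degree less than $\bar r$ on each dyadic cube of side $w$. Let $\hat f_w$ be the corresponding projection estimate of $f$. By Taylor's formula,
$$\|f-\Pi_wf\|_\infty\le C\|f\|_{C^\beta}\,w^\beta,\qquad \beta\le\bar r. \tag{2.2}$$
For a dyadic cube $B$ of side $b\ge2w$, put
$$\Delta_w=\Pi_w-\Pi_{2w},\qquad \theta_{B,w}(f)=\int_B(\Delta_wf)^2 .$$
This is the squared norm of the projection of $f$ on a space with an orthonormal basis $e_1,\dots,e_D$, where $D\le C(b/w)^d$. From $m$ observations, it has the unbiased estimate
$$\frac1{m(m-1)}\sum_{i\ne j}\sum_{l\le D}e_l(X_i)e_l(X_j). \tag{2.3}$$
Let $\hat\theta_{B,w}$ be a median of the estimates (2.3) computed on $\lceil24\log n\rceil$ disjoint subsamples of equal and maximal size. Let $\tilde\theta_w$ be the estimate for $B=\Omega$ computed on the whole sample.

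Write $\bar n=n/\log n$, and let $h$ be the largest dyadic number not exceeding $n^{-1/(s\kappa_1)}$. The set $\mathscr C_n$ consists of all $\tilde f\in\mathscr F$ such that
$$\begin{aligned}
\|\Pi_w\tilde f-\hat f_w\|_\infty&\le C_0(\bar nw^d)^{-1/2} &&\text{for } w\ge\bar n^{-1/d},\\
\theta_{B,w}(\tilde f)&\le2\hat\theta_{B,w}+C_0(b/w)^{d/2}/\bar n&&\text{for } w\ge h \text{ and all } B \text{ with } b\ge2w,\\
\theta_{\Omega,w}(\tilde f)&\le2\tilde\theta_w+C_0(1+j)^2w^{-d/2}/n&&\text{for } w=2^jh\le1/2,\ j\ge0.
\end{aligned}\tag{2.4}$$
Here $C_0$ is a large constant depending only on $d,s,\bar r,L,\alpha$. For $n$ below a constant depending on the same quantities, we take $\mathscr C_n=\mathscr F$. Our bound is
$$\bar k_n=\sup\{k(\tilde f):\tilde f\in\mathscr C_n\},$$
with $\bar k_n=1$ if $\mathscr C_n$ is empty. It does not use $r$, $k$, $\sigma$ or $\varepsilon$. Every statement about a bound derived from $\mathscr C_n$ is proved on an explicit measurable event.

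### 2.3 Asymptotic behavior of $\bar k_n$

**Theorem 2.1.** *We have $\mathbb P_f(f\in\mathscr C_n)\ge1-\alpha$ for all $n$ and all $f\in\mathscr F$. Thus $\bar k_n$ is honest, simultaneously in $p$ and $\gamma$. Moreover, if*
$$\frac{\varepsilon_n}{n^{-1/\kappa_1}+(\log n)^3\,n^{-1/\kappa_2}}\to\infty,$$
*then $\mathbb P_f(\bar k_n\le k)\to1$ uniformly over $f\in\mathscr R(\varepsilon_n)$.*

In particular, if such an $f$ has $k(f)=k$, then $\bar k_n=k$ with probability at least $1-\alpha-o(1)$. The next result shows that, below the critical contrast, no fixed upper bound can be certified.

**Theorem 2.2.** *Let $\hat k_n$ be any sequence of honest upper bounds, let $K$ be any integer, and let $g$ satisfy Assumption 2.*

*(i) If $d\ge3$ and $0<\varepsilon_n=o(n^{-1/\kappa_1})$, then*
$$\limsup_n\ \mathbb P_{1+\varepsilon_ng}(\hat k_n\le K)\le\alpha.$$

*(ii) If $d\ge2$ and $\varepsilon_n=n^{-a}$ with $a>1/\kappa$, then*
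$$\limsup_n\ \inf_{f\in\mathscr R(\varepsilon_n)}\mathbb P_f(\hat k_n\le K)\le\alpha.$$

Hence the critical contrast is $n^{-1/\kappa+o(1)}$. When $\kappa_1>\kappa_2$, its exact order is $n^{-2s/(4s+d+2)}$. Otherwise we determine only the exponent.

**Remark 2.3.** We have $\kappa<2+d/s$ if and only if $d\ge3$ and $r>s$. In that case there are three regimes.

| Range of $r$ | Exponent $1/\kappa$ |
|---|---|
| $r\le\min\{s+\frac12,\ \frac d{d-2}\}$ | $s/\big(2s+d-(d-2)(r-s)\big)$ |
| $\frac d{d-2}\le r\le\frac{2sd}{d+2}$ | $r/(2r+d)$ |
| $r\ge\max\{s+\frac12,\ \frac{2sd}{d+2}\}$ | $2s/(4s+d+2)$ |

In the second regime, the exponent is the same as if coverage were required only at smoothness $r$.

## 3 Lower confidence bounds for split levels

### 3.1 Notations

The merge height of two points (Eldridge et al., 2015) is
$$m_f(x,y)=\sup\{t: x\text{ and }y\text{ lie in one component of }\{f\ge t\}\}.$$
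Put $\underline m_n(x,y)=\inf\{m_{\tilde f}(x,y):\tilde f\in\mathscr C_n\}$. By Theorem 2.1, this is an honest lower bound over $\mathscr F$, simultaneously for all pairs. For the converse result, we describe two clusters that touch at a single nondegenerate saddle.

**Assumption 3 [on the split]** We have $\|f\|_{C^s}<L$. There are a critical point $z$ with $f(z)=m_f(x,y)$ and a closed set $\Sigma\subset\Omega$ such that

(i) $\Sigma$ meets every connected subset of $\Omega$ containing $x$ and $y$, and $f<f(z)$ on $\Sigma\setminus\{z\}$;

(ii) near $z$, the set $\Sigma$ is a hyperplane through $z$ on which the Hessian of $f$ at $z$ is negative definite.

### 3.2 Asymptotic behavior of $\underline m_n$

**Theorem 3.1.** *Let $d\ge3$, $s<2$ and $\kappa_*=\kappa_1+(d-2)/4$. Let $f\in\mathscr F$ be of class $C^2$, and suppose that $m=m_f(x,y)$ satisfies $\max_{\partial\Omega}f<m<\min\{f(x),f(y)\}$.*

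*(i) With probability tending to one,*
$$\underline m_n(x,y)\ge m-C(\log n)^3n^{-1/\kappa_*}.$$

*(ii) Under Assumption 3, for any honest lower bounds $\hat m_n$ for $m_f(x,y)$ and any $0<\varepsilon_n=o(n^{-1/\kappa_*})$,*
$$\limsup_n\ \mathbb P_f(\hat m_n\ge m-\varepsilon_n)\le\alpha.$$

Note that $\kappa_*<2+d/s$ throughout this range of $d$ and $s$.

## 4 Proof of Theorem 2.1: behavior of $\bar k_n$

### 4.1 Auxiliary results

The first lemma says that families of obstacles, each sparse at its own scale, cannot combine into a wall. It is essential that the constant does not depend on the number of families.

**Lemma 4.1.** *Let $B$ be a dyadic cube of side $\sigma$, or the union of two such cubes with a common face. For $1\le j\le J$, let $w_j\le b_j\le\sigma$ be dyadic and let $\delta_j>0$. Let $D_j$ be a union of dyadic cubes of side $w_j$ in $B$, at most $\delta_j(b_j/w_j)^{d-1}$ of which lie in any dyadic cube of side $b_j$.*

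*There is $c_d>0$, depending only on $d$, such that if $\eta=\sum_j\sqrt{\delta_j}\le c_d$, then $B\setminus\bigcup_jD_j$ has a connected component of volume at least $(1-2\eta)\lambda(B)$.*

**Proof.** Let $G_t$ be convolution with the centered Gaussian density of covariance $t\,\mathrm{Id}$. Let $I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. The function $I$ is concave, symmetric about $1/2$, and vanishes only at $0$ and $1$. Bobkov's inequality states that, for Lipschitz $u:\mathbb R^d\to[0,1]$,
$$I(G_tu)\le G_t\sqrt{I(u)^2+t|\nabla u|^2}. \tag{4.1}$$

Order the families so that $b_1\le\dots\le b_J$, and put $b_0=b_1$. Let $E$ be any union of components of $B\setminus\bigcup_jD_j$. Extend $E$ and the $D_j$ to $\mathbb R^d$ by repeated reflection in the faces of $B$. Let $\nu_j$ be the sum of the surface measures of the cubes of $D_j$. Then
$$|\nabla\mathbf 1_E|\le\sum_j\nu_j,\qquad G_{b_j^2}\nu_j\le C\delta_j/b_j. \tag{4.2}$$

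Put $m_j=\sum_{i>j}G_{b_j^2}\nu_i$. We construct Lipschitz functions $u_j$ with values in $[0,1]$, invariant under the reflections, and constants $K_j\le2$, such that almost everywhere
$$|\nabla u_j|\le K_jm_j,\qquad I(u_j)\le K_jb_jm_j. \tag{4.3}$$
For $j=0$, take $u_0=G_{b_0^2}\mathbf 1_E$ and $K_0=1$. The first inequality follows from (4.2). The second follows by applying (4.1) to $G_t\mathbf 1_E$ and letting $t\to0$.

Given $u_{j-1}$, set $u=G_{b_j^2-b_{j-1}^2}u_{j-1}$ and $m=m_j+G_{b_j^2}\nu_j$. The semigroup property, (4.1) and (4.3) give
$$|\nabla u|\le K_{j-1}m,\qquad I(u)\le K_{j-1}b_jm.$$
Let $\eta_j=\sqrt{\delta_j}$, and let $u_j$ be $(u-\eta_j)/(1-2\eta_j)$ truncated to $[0,1]$. Then $|u_j-u|\le\eta_j$ and $I(u_j)\le I(u)$.

Outside $\{\eta_j<u<1-\eta_j\}$, both left-hand sides of (4.3) vanish almost everywhere. On this set, $2b_jm\ge I(\eta_j)\ge\eta_j/2$. By (4.2), it follows that $G_{b_j^2}\nu_j\le C\eta_jm$ there, that is, $m\le m_j/(1-C\eta_j)$. Thus (4.3) holds with
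$$K_j=\frac{K_{j-1}}{(1-2\eta_j)(1-C\eta_j)}.$$
These constants stay below $2$ if $c_d$ is small.

Since $m_J=0$, the function $u_J$ is identically $0$ or identically $1$. The operators $G_t$ preserve the mean over $B$ of a reflection-invariant function. Hence $\lambda(E\cap B)/\lambda(B)$ is within $\eta$ of $0$ or of $1$.

Finally, the obstacles occupy a fraction at most $\sum_j\delta_j\le\eta$ of $B$. Add the finitely many components to $E$ one at a time. At some step the fraction jumps from at most $\eta$ to at least $1-\eta$, and the component added at that step is the required one. $\square$

**Lemma 4.2.** *If $C_0$ is large, then $\mathbb P_f(f\in\mathscr C_n)\ge1-\alpha$ for all $f\in\mathscr F$. Let $L'>0$ and $\omega_n\to\infty$. With probability tending to one, uniformly over $f\in\mathscr F$ with $\|f\|_{C^r}\le L'$, every $\tilde f\in\mathscr C_n$ satisfies, in the respective ranges of (2.4),*
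$$\|\Pi_w(\tilde f-f)\|_\infty\le C(\bar nw^d)^{-1/2}, \tag{4.4}$$
$$\theta_{B,w}(\tilde f)\le C\big(b^dw^{2r}+(b/w)^{d/2}/\bar n\big), \tag{4.5}$$
$$\theta_{\Omega,w}(\tilde f)\le C\big(w^{2r}+\omega_n(1+j)^2w^{-d/2}/n\big). \tag{4.6}$$

**Proof.** The range of $\Pi_w$ has an orthonormal basis of functions supported on single cubes and bounded by $Cw^{-d/2}$. Their variances under $f$ are at most $L$. By Bernstein's inequality and a union bound, $f$ satisfies the first line of (2.4) with probability $1-O(1/n)$.

An estimate $\hat\theta$ of the form (2.3), with mean $\theta$, has variance at most $4L\theta/m+2L^2D/(m(m-1))$. Chebyshev's inequality gives
$$\mathbb P_f\big(|\hat\theta-\theta|>\theta/2+x\sqrt D/m\big)\le C/x,\qquad x\ge1. \tag{4.7}$$
Choose $x$ so that the right-hand side is at most $1/4$. By Hoeffding's inequality, each median $\hat\theta_{B,w}$ violates the same deviation bound with probability at most $n^{-3}$. There are $O(n^2)$ pairs $(B,w)$, so the second line of (2.4) also holds for $f$ with probability $1-O(1/n)$.

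For $\tilde\theta_w$, use (4.7) with $x$ equal to a large multiple of $(1+j)^2$, and sum over $j$. The third line of (2.4) then fails with probability at most $\alpha/2$. This proves coverage.

The remaining claims follow from the same deviation bounds, now with $x=\omega_n(1+j)^2$ for $\tilde\theta_w$, since $\theta_{B,w}(f)\le Cb^dw^{2r}$ by (2.2). $\square$

**Proposition 4.3.** *Let $\sigma=\sigma_n$ be dyadic, let $v=v_n>0$, and put*
$$\rho=(n\sigma^{(d-2)/2})^{-1/\kappa_1}+n^{-1/\kappa_2}.$$
*Suppose that either*

*(a) $\sigma$ is fixed and $v/\big(n^{-1/\kappa_1}+(\log n)^3n^{-1/\kappa_2}\big)\to\infty$; or*

*(b) $\sigma\ge\rho^{1/s}$ and $v\ge(\log n)^3\rho$.*

*Then, with probability tending to one, uniformly over $f\in\mathscr F$ with $\|f\|_{C^r}\le L'$, the following holds for all $\tilde f\in\mathscr C_n$. We have $\|\tilde f-f\|_\infty=o(1)$. Every $\sigma$-domain has a connected subset on which $|\tilde f-f|\le v$ and which covers a fraction $1-o(1)$ of each of its cubes. The terms $o(1)$ are uniform.*

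**Proof.** We work on the event of Lemma 4.2. In case (a), we choose $\omega_n$ so that $\sqrt{\omega_n}\,n^{-1/\kappa_1}=o(v)$. The first claim follows from (2.2) and (4.4) at $w\asymp\bar n^{-1/(2s+d)}$.

*Step 1: coarse and fine scales.* Let $w_0$ be the largest dyadic number not exceeding $\min\{\sigma,\bar n^{-1/(2r+d)}\}$. Let $w_1$ be the smallest one that is at least $\rho^{1/s}$, so that $w_1\ge h$. Write
$$\tilde f-f=(\Pi_{w_0}\tilde f-f)+\sum_{w_1\le w<w_0}\Delta_w\tilde f+(\tilde f-\Pi_{\min(w_0,w_1)}\tilde f). \tag{4.8}$$
The last term is $O(\rho)=o(v)$. In case (a), the first term is $O(\sqrt{\log n}\,n^{-1/\kappa_2})=o(v)$, by (2.2) and (4.4). In case (b),
$$n\sigma^d\ge\rho^{-\kappa_1}\sigma^{(d+2)/2}\ge\rho^{-2}\ge\sigma^{-2s}.$$
So (4.4) applies at $w_0$, and the first term is $O(\sqrt{\log n}\,\rho)=o(v)$.

*Step 2: intermediate scales.* For $w_1\le w<w_0$, put $\ell_w=(\bar nw^{2r+d})^{-2/d}\ge4$. Let $b_w$ be the largest dyadic number not exceeding $\min\{w\ell_w,\sigma\}$, so that $b_w\ge2w$. We look for numbers $a_w>0$ such that
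$$\theta_{B,w}(\tilde f)\le a_w^2\,w\,b_w^{d-1}\quad\text{for all dyadic cubes }B\text{ of side }b_w. \tag{4.9}$$
As $b_w/w\le\ell_w$, the second term of (4.5) dominates the first. We may therefore take $a_w=CA_1(w)$ if $w\ell_w<\sigma$, and $a_w=CA_2(w)$ otherwise, where
$$A_1(w)=\sqrt{\ell_w}\,w^r=\bar n^{-1/d}w^{r(d-2)/d-1},\qquad A_2(w)=\big(\bar n\,\sigma^{(d-2)/2}w^{(d+2)/2}\big)^{-1/2}.$$

If $r(d-2)\ge d$, then $A_1$ is nondecreasing and $A_1(w)\le\bar n^{-r/(2r+d)}$. Otherwise $A_1$ is decreasing, $\kappa_2=d+(d-r(d-2))/s$, and we use $w\ge n^{-1/(s\kappa_2)}$. For $A_2$, we use $w\geq\rho^{1/s}$. This gives
$$A_1(w)\le\sqrt{\log n}\;n^{-1/\kappa_2},\qquad A_2(w)\le\sqrt{\log n}\;\rho.$$

In case (a), when $w\ell_w\ge\sigma$, we use (4.6) instead. Since $w^{2r-1}\le A_1(w)^2/\sigma$, it gives (4.9), for $w=2^jh$, with
$$a_w=CA_1(w)+C\sqrt{\omega_n}\,(1+j)\,2^{-j(d+2)/4}\,n^{-1/\kappa_1}.$$
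There are $O(\log n)$ scales. In both cases, $S=\sum_w\sqrt{a_w}$ therefore satisfies $S^2=o(v)$.

*Step 3: connectivity.* Put $v_w=v\sqrt{a_w}/(2S)$. Let $D_w$ be the union of the dyadic cubes of side $w$ on which the polynomial $\Delta_w\tilde f$ exceeds $v_w$ in absolute value somewhere. By (4.8) and the continuity of $\tilde f-f$, we have $|\tilde f-f|\le v$ outside $\bigcup_wD_w$.

By equivalence of norms on polynomials, each cube of $D_w$ contributes at least $cv_w^2w^d$ to $\int(\Delta_w\tilde f)^2$. So (4.9) gives the hypothesis of Lemma 4.1 with $\delta_w=Ca_w^2/v_w^2$, and
$$\sum_w\sqrt{\delta_w}\le CS^2/v\to0.$$
Apply that lemma to each cube of a $\sigma$-domain and to each pair of its cubes with a common face. The large component of a pair meets the large components of both its cubes. The union of all these components is therefore connected. $\square$

### 4.2 Proof of Theorem 2.1

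Coverage was proved in Lemma 4.2. Let $f\in\mathscr R(\varepsilon_n)$, and apply Proposition 4.3(a) with $v=\varepsilon_n/3$. Let $\tilde f\in\mathscr C_n$.

Since $\Omega$ is a $\sigma$-domain, $|\tilde f-f|\le v$ outside a set of volume $o(1)$. Hence
$$\mu_{\tilde f}(\tilde f\ge t+v)\le\mu_f(f\ge t)+o(1)<p,$$
so that $t^{(p)}_{\tilde f}\le t+v$.

Each of the $k$ domains of Assumption 1 has a connected subset, missing a volume $o(1)$, on which $\tilde f\ge t+2v$. These $k$ sets lie in $\mathscr L_{\tilde f}$, and their union has $\mu_{\tilde f}$-mass at least $p-\gamma+\sigma-o(1)$. Thus $k(\tilde f)\le k$. $\square$

## 5 Proof of Theorem 2.2: optimality

### 5.1 Auxiliary results

We write points of $\mathbb R^d$ as $(u,x_d)$ with $u\in\mathbb R^{d-1}$. The first result provides a trench that is hard to detect.

**Proposition 5.1.** *Let $d\ge3$ and $\delta>0$. For every large integer $N$, there is a random smooth function $\xi$ on $[0,1]^{d-1}\times\mathbb R$ with the following properties.*

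*(i) We have $|\xi|\le1$, and the derivatives of order $j$ are bounded by $C_jN^j$. The support lies in $\{|x_d|\le\delta\}$ and has volume $O(1/N)$. For every $u$, $\int\xi(u,x_d)\,dx_d=0$.*

*(ii) We have $\xi=1$ on the graph of a continuous function $\varphi$ with $|\varphi|\le\delta$.*

*(iii) If $\xi'$ is an independent copy and $q_N$ are nonrandom functions with $\|q_N\|_\infty=o(N^{(d+2)/2})$, then $\mathbb E\exp\int\xi\xi'q_N\le1+o(1)$.*

**Proof.** Take $\phi$ from Lemma A.1, with $\delta/2$ in place of $\delta$, as a function of the first two coordinates of $u$. Let $\phi_N$ be its mollification at scale $1/N$. Then $|\phi_N-\phi|\le C/N$, and the derivatives of $\phi_N$ of order $j\ge1$ are $O(N^{j-1})$.

Let $\psi\ge0$ be smooth, compactly supported and equal to $1$ on $[0,1]^{d-1}$. With independent variables $U_i$ uniform on $[0,2\pi]$, put
$$U(u)=\sum_{i\in\mathbb Z^{d-1}}U_i\,\psi(Nu-i).$$
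Then $0\le U\le C_1$, and each $U(u)$ is uniform modulo $2\pi$.

Choose a smooth compactly supported $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-C_1,0]$, with $\int\chi(\zeta)e^{i\zeta}d\zeta=0$. A wide cutoff convolved with the uniform law on $[0,2\pi]$ has these properties. Set
$$\xi(u,x_d)=\chi(\zeta)\cos(\zeta+U(u)),\qquad\zeta=N(x_d-\phi_N(u)).$$
Properties (i) and (ii) hold, with $\varphi=\phi_N-U/N$.

For (iii), split $\int\xi\xi'q_N$ over the columns above the grid cubes of side $1/N$ in $[0,1]^{d-1}$. Given $\phi$ and $\phi'$, the terms are centered and bounded by $CN^{-d}\|q_N\|_\infty$. They fall into a bounded number of classes of independent variables.

A term vanishes unless $|\phi-\phi'|\le C/N$ on its whole base cube. So at most $N^{d-2}Z$ terms are not identically zero, where
$$Z=N\,\lambda\{u\in[0,1]^2:|\phi(u)-\phi'(u)|\le C/N\}.$$
The inequalities of Hölder and Hoeffding give
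$$\mathbb E\exp\int\xi\xi'q_N\le\mathbb E\exp\big(C\|q_N\|_\infty^2N^{-d-2}Z\big).$$
This tends to $1$, because $\mathbb EZ^m\le C^mm!$ by Lemma A.1. $\square$

The next two lemmas serve for part (ii). Fix an integer $J\ge1$, let $\ell$ be a large integer, and put
$$\nu=(d-2)/2,\qquad\eta=\ell^{-2d^2}.$$
Constants may depend on $d$ and $J$, but not on $\ell$.

Let $\mathscr N$ be a convex set of probability measures and let $P\in\mathscr N$. For a signed measure $V\ll P$ of total mass zero, define
$$\|V\|_P=\|dV/dP\|_{L^2(P)},\qquad |V|_P=\inf\{M>0:P\pm V/M\in\mathscr N\}.$$
Both quantities are homogeneous and subadditive. The first measures how visible $V$ is. The second measures how much it must be diluted before $\mathscr N$ can imitate it.

We say that a probability measure $W$ is *$j$-concealed* in $\mathscr N$, with base $P$, if
$$W=P+V_0+\dots+V_j,\qquad\|V_i\|_P\le C\eta\ell^{-\nu i}\ \ (i\le j),\qquad|V_i|_P\le C\ell^i\ \ (i<j). \tag{5.1}$$

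**Lemma 5.2.** *Let $(P_t)_{0\le t\le1}$ have likelihood ratios $Z_t=dP_t/dP_0$ with $\int Z_tZ_u\,dP_0=e^{\varrho^2tu}$. Let $T\ge2$ satisfy $\varrho(T\ell)^\nu\le\eta$. Then $P_1$ is $J$-concealed in the convex hull of $\{P_t:0\le t\le1/T\}$.*

**Proof.** The map $t\mapsto Z_t$ is smooth in $L^2(P_0)$. Differentiating its inner products shows that its $m$-th derivative has norm at most $C_m\varrho^m$. The same bound then holds for its divided differences of order $m$.

Let $t_i=i/(JT)$ for $0\le i\le J$. Let $P$ be the average of the $P_{t_i}$, so that $P\ge P_0/(J+1)$. Newton's interpolation formula reads
$$Z_1=Z_0+\sum_{m=1}^Jc_m\,Z[t_0,\dots,t_m]+c_{J+1}\,Z[t_0,\dots,t_J,1],\qquad0\le c_m\le1.$$
Multiply it by $P_0$. For $1\le m\le J$, the $m$-th term $V$ is a combination of the $P_{t_i}$ whose coefficients are $O(T^m)$ and sum to zero. Hence $|V|_P\le CT^m$ and $\|V\|_P\le C\varrho^m$.

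Assign this term to $V_i$ with $i=\min\{J,\lceil m\log T/\log\ell\rceil\}$. Then $T^m\le\ell^i$ if $i<J$, and in all cases
$$\varrho^m\ell^{\nu i}\le(\varrho T^\nu)^m\ell^\nu\le\eta.$$
Assign the last term to $V_J$, which is allowed because $\varrho^{J+1}\le\eta\ell^{-\nu J}$. Finally, assign $P_0-P$ to $V_0$. It satisfies $|P_0-P|_P\le C$ and $\|P_0-P\|_P\le C\varrho$. $\square$

**Lemma 5.3.** *Let $1\le j\le J$, and let $W$ be $j$-concealed in $\mathscr N$ with base $P$. Let $\Lambda$ be a set of $(3\ell)^d$ sites, and let $S$ be a random subset with $\pi_x=\mathbb P(x\in S)\le1/\ell$ for all $x$. Put*
$$W'=\mathbb E\Big[\bigotimes_{x\in S}W\otimes\bigotimes_{x\notin S}P\Big].$$
*For large $\ell$, $W'$ is $(j-1)$-concealed in the convex hull $\mathscr N'$ of the products over $\Lambda$ of elements of $\mathscr N$.*

**Proof.** Let $R=P^{\otimes\Lambda}$, and let $v_i(x)$ be $dV_i/dP$ evaluated at coordinate $x$. Call $v_{i_1}(x_1)\cdots v_{i_m}(x_m)R$, with distinct sites, a monomial of degree $m$. Expanding $W'$ gives $R$ plus monomials with coefficients in $[0,1]$. Its part of degree one is $\sum_{i\le j}L_i$, where
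$$L_i=\sum_x\pi_xv_i(x)\,R.$$

*Degree one.* For $1\le i<j$, put $\tau_i=c\ell^{1-i}$, with $c\le1$ small. By (5.1), the measures
$$Q_0=\prod_x\big(1+2\pi_xv_0(x)\big)R,\qquad Q_i^\pm=\prod_x\big(1\pm\tau_i\pi_xv_i(x)\big)R$$
belong to $\mathscr N'$. Let $P'$ be the mixture giving weight $1/2$ to $Q_0$ and equal weights to $R$ and to all the $Q_i^\pm$. Its part of degree one is $L_0$. Also $P'\ge R/(4j)$, so that $\|\cdot\|_{P'}\le C\|\cdot\|_R$. Define
$$V'_{i-1}=\frac{Q_i^+-Q_i^-}{2\tau_i}\quad(1\le i<j),\qquad V'_{j-1}=L_j.$$

The part of degree one of $V'_{i-1}$ is $L_i$. Moving weight between $Q_i^+$ and $Q_i^-$ shows that $|V'_{i-1}|_{P'}\le C\ell^{i-1}$ for $i<j$. By independence, and since $\sum_x\pi_x^2\le C\ell^{2\nu}$,
$$\|V'_{i-1}\|_R^2\le\tau_i^{-2}\Big(\prod_x\big(1+\tau_i^2\pi_x^2\|V_i\|_P^2\big)-1\Big)\le C\eta^2\ell^{-2\nu(i-1)}.$$
Likewise $\|L_j\|_R\le C\eta\ell^{-\nu(j-1)}$. So the $V'_i$ satisfy the bounds required in (5.1).

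*Higher degrees.* The remainder $W'-P'-\sum_iV_i'$ is a combination of monomials of degrees $m\ge2$. There are at most $(C\ell^d)^m$ monomials of degree $m$, and their coefficients are at most $C^m$ in absolute value. Consider such a monomial $V$, and put $I=i_1+\dots+i_m$. We add it, with its coefficient, to $V'_i$, where
$$i=\min\{j-1,\ I+m(d+1)\}.$$
We have $\|V\|_R\le(C\eta)^m\ell^{-\nu I}$. So the total norm added to $V_i'$ is at most
$$\ell^{-\nu i}\sum_{m\ge2}\big(C\eta\,\ell^{d+\nu(d+1)}\big)^m\le C\eta\ell^{-\nu i},$$
because $2(d+\nu(d+1))\le2d^2$.

Now suppose that $i<j-1$. Then every $i_a$ is less than $j$. For any signs $e_a$, the measure $\prod_a\big(1+e_av_{i_a}(x_a)/(C\ell^{i_a})\big)R$ belongs to $\mathscr N'$. Averaging over the signs with a prescribed product gives $R\pm V/(C^m\ell^I)\in\mathscr N'$. As $R$ has a fixed positive weight in $P'$, we get $|V|_{P'}\le C^m\ell^I$. The total added to $|V'_i|_{P'}$ is thus at most $\ell^i\sum_{m\ge2}(C/\ell)^m\le\ell^i$. $\square$

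### 5.2 Proof of Theorem 2.2(i)

Let $\tilde f$ be a random density that vanishes wherever $f$ does, and let $\tilde f'$ be an independent copy. The mixture of the laws of the $n$-sample satisfies
$$1+\chi^2\big(\mathbb E\,\mathbb P_{\tilde f},\mathbb P_f\big)=\mathbb E\Big(\int\frac{\tilde f\tilde f'}f\Big)^n\le\mathbb E\exp\Big(n\int\frac{(\tilde f-f)(\tilde f'-f)}f\Big). \tag{5.2}$$

Write $\varepsilon=\varepsilon_n$, $f=1+\varepsilon g$ and $A=2\|g\|_\infty+1$. We may assume $K\ge1$. Fix an integer $M>3K/(p-\gamma)$. Apply Proposition 5.1 with $\delta=1/(3M)$ and $N=\lceil n^{1/(s\kappa_1)}\rceil$, and put
$$\tilde f(u,x_d)=f(u,x_d)-A\varepsilon\sum_{i=1}^{M-1}\xi(u,x_d-i/M).$$
Since $\varepsilon N^s\to0$, this is a density in $\mathscr F$ for large $n$.

Outside a set of volume $o(1)$, we have $\tilde f=f\ge1-\varepsilon\|g\|_\infty$. Hence $t_{\tilde f}^{(p)}\ge1-\varepsilon\|g\|_\infty$, and $\mathscr L_{\tilde f}$ avoids the graphs of $\varphi+i/M$. Each of its components therefore lies in a slab of width $2/M$ and has mass at most $3/M$. So $k(\tilde f)>K$, and honesty gives $\mathbb P_{\tilde f}(\hat k_n\le K)\le\alpha$.

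The exponent in (5.2) has the form $\int\xi\xi'q_N$, with $\|q_N\|_\infty\le Cn\varepsilon^2=o(N^{(d+2)/2})$. By Proposition 5.1(iii), the total variation distance between the mixture and $\mathbb P_f$ tends to zero. $\square$

### 5.3 Proof of Theorem 2.2(ii)

If $\kappa_1>\kappa_2$, then $d\ge3$ and part (i) applies. So assume that $a>1/\kappa_2$. Let $\beta\in\{s,r\}$ attain the maximum in (2.1). With $\varepsilon=n^{-a}$ and an integer $J$ to be fixed below, put
$$\ell=\big\lfloor(\varepsilon\log n)^{-1/(\beta(J+1))}\big\rfloor,\qquad w=\ell^{-J-1},\qquad T=\varepsilon^{1-r/\beta}\log n.$$
Then
$$T\to\infty,\qquad\varepsilon w^{-s}\to0,\qquad\varepsilon w^{-r}/T\to0. \tag{5.3}$$

*Step 1: the densities.* We build a forest whose nodes carry closed cubes. The roots are the $\ell^d$ cubes of side $1/\ell$ that tile $\Omega$. A node with cube $Q$ has $(3\ell)^d$ children, whose cubes tile the concentric cube $3Q$. We stop after $J$ generations, so the leaves have side $w$. A given cube is carried by at most $3^{dJ}$ nodes.

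For each leaf $x$ with cube $Q_x$, let $\psi_x$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $Q_x$ and supported in $3Q_x$. For parameters $t_x\in[0,1]$, define on $\Omega$
$$F_{\mathbf t}=1+\varepsilon g-A\varepsilon\sum_xt_x\psi_x,\qquad f_{\mathbf t}=F_{\mathbf t}\Big/\int_\Omega F_{\mathbf t},$$
where $A=2\|g\|_\infty+1$. The supports have bounded overlap, so (5.3) gives $f_{\mathbf t}\in\mathscr F$ for all $\mathbf t$ and large $n$.

If every $t_x$ is at most $1/T$, then also $\|f_{\mathbf t}-1\|_{C^r}\to0$ and $f_{\mathbf t}=1+\varepsilon(g+o(1))$ uniformly. By Assumption 2, $f_{\mathbf t}\in\mathscr R(\varepsilon)$ in that case.

*Step 2: a more informative experiment.* Give each leaf an independent Poisson process on $3Q_x$ with intensity $2n(c_0-t_xA\varepsilon\psi_x)$. Here the constant $c_0>0$ is chosen so that $c_0\sum_x\mathbf 1_{3Q_x}\le1/2$.

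Superpose these processes on $\Omega$, and add an independent one with intensity $2n(1+\varepsilon g-c_0\sum_x\mathbf 1_{3Q_x})$. The result has intensity $2nF_{\mathbf t}$. With probability $1-o(1)$, uniformly in $\mathbf t$, it supplies an $n$-sample from $f_{\mathbf t}$. It therefore suffices to compare mixtures of the laws of the leaf processes.

The laws $P_t$ at one leaf satisfy the identity of Lemma 5.2, with $\varrho^2=2nA^2\varepsilon^2\int\psi_x^2/c_0\le Cn\varepsilon^2w^d$. By the choice of $\beta$, for large $n$,
$$\varrho^2T^{2\nu}\le C(\log n)^{d/\beta+2\nu}\,n\varepsilon^{\kappa_2}\le n^{-(a\kappa_2-1)/2}.$$
The last exponent does not depend on $J$, while $\ell\le n^{a/(\beta(J+1))}$. We may thus fix $J$ so large that $\varrho(T\ell)^\nu\le\eta$ for large $n$.

*Step 3: the two mixtures.* Declare the roots active. An active node with cube $Q$ that is not a leaf chooses uniformly one of the $\ell$ concentric layers of children that fill $3Q\setminus Q$. It activates the children in that layer. Each child is activated with probability at most $1/\ell$. Active leaves receive $t_x=1$.

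Apply Lemma 5.2 at the leaves and Lemma 5.3 at each of the $J$ generations above them. This also specifies the parameters below an inactive child of an active node: they are drawn from a mixing distribution of the base $P$ for that generation, and are all at most $1/T$.

The law $W$ at an active root is then $0$-concealed, so $\chi^2(W,P)\le C\eta^2$ for its base $P$. As $\ell^d\eta^2\to0$, the total variation distance between the products of $W$ and of $P$ over all roots tends to zero. By Step 1, the second product is a mixture over parameters with $f_{\mathbf t}\in\mathscr R(\varepsilon)$.

*Step 4: the first mixture has many clusters.* An active node has at most $C\ell^{d-1}$ active children. So the supports attached to active leaves have total volume $O(\ell^{-J})$. Outside them, $F_{\mathbf t}\ge1-\varepsilon(\|g\|_\infty+o(1))$. On the cube of an active leaf, $F_{\mathbf t}\le1-\varepsilon(\|g\|_\infty+1)$. Hence $\mathscr L_{f_{\mathbf t}}$ avoids these cubes.

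Consider a connected set whose diameter, in the maximum norm, exceeds $3/\ell$. If it meets the cube $Q$ of an active node that is not a leaf, it also leaves $3Q$. It then meets every layer around $Q$, and so meets the cube of an active child. Starting from a root, we find that any such subset of $\Omega$ meets the cube of an active leaf.

Every component of $\mathscr L_{f_{\mathbf t}}$ therefore has mass at most $2(3/\ell)^d$, and $k(f_{\mathbf t})>K$ for large $n$. By honesty, $\{\hat k_n\le K\}$ has probability at most $\alpha$ under the first mixture of sample laws. It thus has probability at most $\alpha+o(1)$ under the second, and hence under some $f\in\mathscr R(\varepsilon)$. $\square$

## 6 Proof of Theorem 3.1: split levels

### 6.1 Proof of Theorem 3.1(i)

Take $r=2$. Since $s<2$, we have $\kappa_2\le\kappa_*$. Choose a dyadic $\sigma\asymp n^{-1/(2\kappa_*)}$. In Proposition 4.3, we then have $\rho\asymp n^{-1/\kappa_*}\asymp\sigma^2$. Condition (b) holds for large $n$, with $v=(\log n)^3\rho$.

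By compactness, $x$ and $y$ lie in one component $E$ of $\{f\ge m\}$. It is contained in the interior of $\Omega$. Put $R=\sqrt d\,\sigma$ and
$$\Psi(z)=z+R\,\frac{\nabla f(z)}{\max\{|\nabla f(z)|,R\}}.$$
For $z\in E$ and $|e|\le R$, we have $\nabla f(z)\cdot(\Psi(z)+e-z)\ge-R^2$. Taylor's formula gives $f(\Psi(z)+e)\ge m-CR^2$. Thus the dyadic cubes of side $\sigma$ that meet the connected set $\Psi(E)$ form a $\sigma$-domain on which $f\ge m-C\rho$.

On the event of Proposition 4.3, every $\tilde f\in\mathscr C_n$ is therefore at least $m-C\rho-v$ on a connected set that comes within $2R$ of both $x$ and $y$. Since $\|\tilde f-f\|_\infty=o(1)$, we also have $\tilde f>m$ on fixed balls around $x$ and $y$. So $m_{\tilde f}(x,y)\ge m-C\rho-v$. $\square$

### 6.2 Proof of Theorem 3.1(ii)

Choose orthonormal coordinates $(u,x_d)$ centered at $z$ in which $\Sigma$ is locally $\{x_d=0\}$. On a fixed neighborhood of $z$,
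$$f(u,x_d)\le m-c_1|u|^2+C_1x_d^2.$$
Write $\varepsilon=\varepsilon_n$. Put $\sigma^2=96\varepsilon/c_1$, and fix $\delta$ so that $C_1\delta^2\sigma^2\le\varepsilon$. Let $N=\lfloor c_2\sigma\varepsilon^{-1/s}\rfloor$, which tends to infinity because $s<2$.

Take $\xi$ and $\varphi$ from Proposition 5.1, translated so that their base is $[-\frac12,\frac12]^{d-1}$. Let $\omega$ be smooth with values in $[0,1]$, equal to $1$ for $|u|\le1/4$ and to $0$ for $|u|\ge1/2$. Put
$$\tilde f(u,x_d)=f(u,x_d)-3\varepsilon\,\omega(u/\sigma)\,\xi(u/\sigma,x_d/\sigma).$$
We have $\|\tilde f-f\|_{C^s}\le C\varepsilon(N/\sigma)^s\le Cc_2^s$. As $f(z)>0$ and $\|f\|_{C^s}<L$, a small constant $c_2$ ensures that $\tilde f\in\mathscr F$ for large $n$.

Near $z$, replace $\Sigma$ by the graph $x_d=\sigma(\omega\varphi)(u/\sigma)$. The new set is the image of $\Sigma$ under a homeomorphism of $\Omega$ that fixes $x$ and $y$. So it still meets every connected set containing them. On the new set, we have

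- $\tilde f\le m+\varepsilon-3\varepsilon$ near $z$, where $|u|\le\sigma/4$;
- $\tilde f\le m-6\varepsilon+\varepsilon+3\varepsilon$ near $z$, where $|u|>\sigma/4$;
- $\tilde f=f\le m-2\varepsilon$ elsewhere, by compactness, for large $n$.

Hence $m_{\tilde f}(x,y)\le m-2\varepsilon$, and honesty gives $\mathbb P_{\tilde f}(\hat m_n\ge m-\varepsilon)\le\alpha$.

After rescaling, the exponent in (5.2) is $\int\xi\xi'q_N$ with $\|q_N\|_\infty\le Cn\varepsilon^2\sigma^d$. Moreover,
$$n\varepsilon^2\sigma^dN^{-(d+2)/2}\asymp n\varepsilon^{\kappa_*}\to0.$$
Proposition 5.1(iii) completes the proof. $\square$

## A Auxiliary result on random surfaces

The following lemma is an instance of the local nondeterminism method for Gaussian fields (Pitt, 1978).

**Lemma A.1.** *For every $\delta>0$, there is a random $C^1$ function $\phi$ on $\mathbb R^2$, with $|\phi|\le\delta$ and $|\nabla\phi|\le\delta$, such that for an independent copy $\phi'$, all $t>0$ and all integers $m\ge1$,*
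$$\mathbb E\big(\lambda\{u\in[0,1]^2:|\phi(u)-\phi'(u)|\le t\}\big)^m\le(Ct)^mm!.$$

**Proof.** With independent standard normal coefficients, put
$$Y(u)=\sum_{j\in\mathbb Z^2}(1+|j|)^{-5/2}\big(Z_j\cos(\pi j\cdot u)+Z'_j\sin(\pi j\cdot u)\big).$$
Since $\sum_j(1+|j|)^{-5}|j|^{5/2}<\infty$, Kolmogorov's criterion applied to the gradient shows that this periodic field is almost surely of class $C^1$.

For distinct $u_1,\dots,u_m\in[0,1]^2$, let $\rho_i=\min\{1,\min_{l<i}|u_i-u_l|\}$. The variance of $Y(u_i)-\sum_{l<i}c_lY(u_l)$ is comparable to the squared periodic $H^{-5/2}$ norm of $\delta_{u_i}-\sum_{l<i}c_l\delta_{u_l}$. Test this measure against a bump of radius $\rho_i/2$ that equals $1$ at $u_i$. The bump has squared $H^{5/2}$ norm at most $C\rho_i^{-3}$, so
$$\operatorname{Var}\big(Y(u_i)\mid Y(u_1),\dots,Y(u_{i-1})\big)\ge c\rho_i^3.$$

For an independent copy $Y'$, the difference $Y-Y'$ has the law of $\sqrt2\,Y$. Hence
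$$\mathbb P\big(|Y(u_i)-Y'(u_i)|\le t\text{ for all }i\le m\big)\le\prod_{i\le m}Ct\rho_i^{-3/2}.$$
We have $\int_{[0,1]^2}\rho_i^{-3/2}\,du_i\le Ci$. Integrating from $u_m$ down to $u_1$ gives the stated moment bound for $Y$.

Finally, choose $M$ so that $|Y|$ and $|\nabla Y|$ are bounded by $M$ with probability at least $1/2$. Let $\phi$ be $\delta Y/M$ conditioned on this event. The conditioning multiplies the moments by at most $4$, and the scaling changes only $C$. $\square$

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.*, 36:1726–1757.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123:259–281.

Biau, G., Cadre, B. and Pelletier, B. (2007). A graph-based estimator of the number of clusters. *ESAIM Probab. Stat.*, 11:272–280.

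Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 25:206–214.

Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields*, 156:889–919.

Cadre, B., Pelletier, B. and Pudlo, P. Clustering by estimation of density level sets at a fixed probability. Preprint.

Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.*, 28:2635–2663.

Chaudhuri, K., Dasgupta, S., Kpotufe, S. and von Luxburg, U. (2014). Consistent procedures for cluster tree estimation and pruning. *IEEE Trans. Inform. Theory*, 60:7900–7912.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.*, 16:1390–1420.

Eldridge, J., Belkin, M. and Wang, Y. (2015). Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. *Proc. 28th Conference on Learning Theory*, 588–606.

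Fasy, B. T., Lecci, F., Rinaldo, A., Wasserman, L., Balakrishnan, S. and Singh, A. (2014). Confidence sets for persistence diagrams. *Ann. Statist.*, 42:2301–2339.

Hartigan, J. (1975). *Clustering Algorithms*. Wiley, New York.

Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. *Ann. Statist.*, 39:2383–2409.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Kim, J., Chen, Y.-C., Balakrishnan, S., Rinaldo, A. and Wasserman, L. (2016). Statistical inference for cluster trees. *Advances in Neural Information Processing Systems*, 29.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.*, 25:2547–2554.

Merriman, B., Bence, J. K. and Osher, S. J. (1994). Motion of multiple junctions: a level set approach. *J. Comput. Phys.*, 112:334–363.

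Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 27:309–330.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*, 34:229–253.

Wang, D., Lu, X. and Rinaldo, A. (2019). DBSCAN: optimal rates for density-based cluster estimation. *J. Mach. Learn. Res.*, 20.
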